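\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sB}{\mathsf B}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[Minimax Rates for Elliptical Mixture Clustering]{Minimax Rates for Semiparametric Elliptical Mixture Clustering in High Dimensions}
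\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For high-dimensional elliptical mixtures with an unknown generator and an $s_\Omega$-sparse precision-shape matrix, Feng and Zhuang (2026) give the estimation rate $(\log n/n)^{2/5}+(1+s_\Omega)\sqrt{\log p/n}$, and its square for the excess misclustering error. They assume a good starting value, large separation, and entropy and margin conditions. We construct an estimator that needs none of these and also finds the number of clusters. It estimates the centers at rate $\sqrt{\log(np)/n}$ and the precision matrix at $s_\Omega$ times this rate, with no moment or smoothness condition on the radius. For $s$-sparse discriminant vectors we determine the minimax excess misclustering error. It is the sum of $s\log p/n$, a tail term, and a generator term that decreases with the dimension. For twice differentiable generators and $p\gtrsim n^{1/5}$, the last term is $n^{-2/5}p^{-2}$. When $p$ is at least a power of $n$, one procedure attains, for all Gaussian scale mixtures at once, the minimax rate of an oracle that knows the labels and the generator.
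\end{abstract}

\maketitle

\section{Introduction}

Model-based clustering is hard when there are many variables and the tails are heavy. The labels are missing, the dependence structure has to be regularized, and the form of the tails is rarely known. A basic question is how much each of these difficulties costs.

We study this question in the semiparametric elliptical mixture of \citet{FZ}. An observation $X\in\R^p$ comes from cluster $k$ with probability $\pi_k$, and then has density
\[
 |\Omega|^{1/2}g\{\delta_k(x)\},\qquad \delta_k(x)=(x-\mu_k)^\top\Omega(x-\mu_k),\qquad k=1,\dots,K.
\]
The generator $g$ is unspecified, and each row of $\Omega$ has at most $s_\Omega$ nonzero entries. The Bayes rule maximizes $\log\pi_k+\log g\{\delta_k(x)\}$. With unequal weights it is in general nonlinear and depends on $g$.

The main theorem of \citet{FZ}, which is the closest earlier result, concerns a generalized EM algorithm. With the best bandwidth, it bounds the estimation error by
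\begin{equation}\label{eq:FZ}
 (\log n/n)^{2/5}+(1+s_\Omega)\sqrt{\log p/n}.
\end{equation}
Under a Lipschitz margin condition and a second radial moment, the excess misclustering error is bounded by the square of \eqref{eq:FZ}. The hypotheses include a known $K$, a starting value in a local basin, sufficiently large separation, a factor structure, graphical-lasso incoherence, and stability and entropy conditions on the update map. Minimax lower bounds and a theory for selecting $K$ are left open there.

For Gaussian mixtures the benchmark is CHIME \citep{CMZ}, which from a good starting value attains the optimal excess error $s\log p/n$ for $s$-sparse discriminant vectors. \citet{CESME} obtain $s\log(np)/n$ for Gaussian mixtures observed through unknown coordinatewise transformations, under separation and initialization conditions. In both models the Bayes rule is linear in suitable coordinates, and there is no radial generator.

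Other work treats an unknown generator. \citet{Teng} develop local efficiency theory and an information criterion for the same mixture in fixed dimension, and \citet{Zab} studies sieve estimation of the radial link from labeled data. \citet{ZZF} prove clustering consistency for a high-dimensional spatial-median method. To our knowledge, the optimal excess error in high dimensions has not been determined.

Our procedure combines three devices. The first fits a projection of fixed dimension by a characteristic-function contrast. This adapts to rotations the contrast of \citet{BV} for symmetric univariate noise. Learning a mixture through low-dimensional marginals is familiar in the Gaussian case \citep{HP,ASW}. The second device replaces the missing labels by harmonic polynomials of the projection. They act as exact surrogates for every radial law, much as Hermite polynomials remove Gaussian noise from moments \citep{Lindsay,WY}. The third smooths a transformed radius, as in \citet{Lieb} and \citet{FZ}, but uses a radius that ignores the directions separating the clusters. Behind this step is the observation that in high dimensions the norm of an elliptical vector reveals its scale; see \citet{EK} for its use in discriminant analysis.

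We make three contributions. First, we remove the nonparametric term in \eqref{eq:FZ} for all Euclidean parameters and estimate $K$ consistently. No starting value or radial moment is needed, and the separation may be any positive constant. Second, we bound the excess misclustering error by a constant times
\begin{equation}\label{eq:rate}
 \frac{s\log p}{n}+\frac{\E(\xi\wedge\sqrt n)}{n}
 +\frac{\lambda^2}{p^2}\Bigl(\frac{\lambda}{n}\Bigr)^{\frac{2\beta-2}{2\beta+1}},
\end{equation}
without assuming a margin condition. Here $\xi$ is the radius divided by $\sqrt p$, and $\beta$ and $\lambda$ measure the smoothness and roughness of its law. Third, we show that each term in \eqref{eq:rate} is necessary, even if the labels are observed.

Our hypotheses are not a subset of those of \citet{FZ}. We take the radius to be of order $\sqrt p$, as in all their simulations. We bound the discriminant vectors, and for \eqref{eq:rate} we require them to be sparse and $p$ to be at least a power of $n$. Some restriction on the centers is unavoidable, as we show after Assumption~\ref{a:disc}. The results concern a new estimator and not their algorithm.

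Section~\ref{s:model} describes the model and the estimator, Section~\ref{s:theory} states the results, and Section~\ref{s:concl} lists what remains open. All proofs are in Appendix~\ref{s:proofs}.

\section*{Notation}
For a vector, $\|\cdot\|_0,\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ have their usual meaning, $\|v\|_{(q)}=\max_{|J|\le q}\|v_J\|_2$, and $|v|_S=(v^\top Sv)^{1/2}$. The coordinate vectors are $e_j$. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_{\max}$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ are the entrywise, spectral and Frobenius norms. We fix known bounds $M\ge3$ and $\bar K\ge2$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $M$, $\bar K$ and, where it is in use, the smoothness index $\beta$. The sample consists of four independent blocks of size $n$, which affects only constants. We put
\[
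 r=\sqrt{\log(np)/n},\qquad \ell_n=\log(1/r).
\]

\section{Model and Method}\label{s:model}

\subsection{Semiparametric elliptical mixture with unknown $K$}
The observations are independent copies of
\begin{equation}\label{eq:model}
 X=\mu_Z+\xi\,\Sigma^{1/2}V,\qquad \Prob(Z=k)=\pi_k,\qquad \tr\Sigma=p,\qquad\Omega=\Sigma^{-1}.
\end{equation}
Here $V$ is uniform on the sphere of radius $\sqrt p$, the scale $\xi\ge0$ has an unknown law $F$, and $Z,\xi,V$ are independent. Define
\[
 b_k=\Omega(\mu_k-\mu_1),\qquad L_k(x)=b_k^\top\{x-(\mu_1+\mu_k)/2\},
\]
so that $\delta_k=\delta_1-2L_k$. If $Y=\log\xi^2$ has a density $f$, then $g(u)\propto u^{-p/2}f\{\log(u/p)\}$. The Bayes rule $G^*$ therefore maximizes
\begin{equation}\label{eq:eta}
 \eta_k=\log\pi_k-\tfrac p2y_k+\log f(y_k),\qquad y_k=\log(\delta_k/p).
\end{equation}
Write $\phi=f'/f$ and $R(G)=\Prob\{G(X)\ne Z\}$. The excess misclustering error $\cE(G)$ is the minimum of $R(G)-R(G^*)$ over relabelings of $G$.

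The differences $y_k-y_l$ are typically of order $1/p$. An error in $\phi$ thus enters the log-odds divided by $p$, which explains the factor $p^{-2}$ in \eqref{eq:rate}.

\subsection{The estimator}
The inputs are $M$, $\bar K$, an integer $q\ge1$ and a pair $(\beta,\lambda)$. The constants $C_1,C_2$ below are fixed and sufficiently large in terms of $(M,\bar K)$. If a step is undefined, the output is arbitrary.

\subsubsection*{Projected fit and the number of clusters}
Set
\[
 d_0=24(\bar K+1),\quad d=26(\bar K+1),\quad M_1=M(\bar K^2+d)^{1/2},\quad \Delta_0=(4M\bar K^3)^{-1}.
\]
For every set of at most $\bar K^2q$ coordinates, take a minimal $(\Delta_0/M_1)$-net of the unit vectors supported on it. Extend each net point $a$ to a $p\times d$ matrix $A$ with orthonormal columns and first column $a$, using only the support of $a$ and the first $d$ coordinates. Let $\cA$ be the set of these frames, so that $\log|\cA|\le Cq\log p$.

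Let $\Theta_J(\Delta)$ be the compact set of $\theta=((\pi_k,m_k)_{k\le J},S)$ satisfying the following conditions. The weights are at least $1/M$ and sum to one. The centers $m_k\in\R^d$ have norm at most $M_1$, and their first coordinates are at least $\Delta$ apart. The symmetric matrix $S$ has trace $d$ and spectrum in $[M^{-2},M^2]$. Put $\chi_\theta(t)=\sum_k\pi_ke^{it^\top m_k}$ and
\[
 \cD(\varphi,\theta)^2=\iint|\varphi(u)\chi_\theta(v)-\varphi(v)\chi_\theta(u)|^2\,dt\,dO,
 \qquad u=S^{-1/2}t,\quad v=S^{-1/2}Ot,
\]
where $t$ ranges over the unit ball and $dO$ is Haar measure on the orthogonal group. The contrast vanishes if $\varphi$ is $\chi_\theta$ times a function of $|t|_S$.

Let $\hat\varphi_A^{(j)}$ be the empirical characteristic function of $A^\top X$ in block $j$. Define $\hat K$ as the largest $J\le\bar K$ for which
\[
 \min_{A\in\cA}\ \min_{\theta\in\Theta_J(2\Delta_0)}\cD(\hat\varphi^{(1)}_A,\theta)\le C_1\sqrt q\,r,
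\]
and keep a minimizing frame $A$ for $J=\hat K$. Then let $\hat\theta=((\hat\pi_k,\hat m_k)_k,\hat S)$ minimize $\cD(\hat\varphi_A^{(2)},\cdot)$ over $\Theta_{\hat K}(\Delta_0)$.

\subsubsection*{Surrogate labels, centers and shape}
Choose a $d\times d$ matrix $T$ with $T\hat ST^\top=I$, whose first row is a multiple of $e_1^\top$ and whose last $d_0$ rows form a matrix $N$ with $N\hat m_k=0$ for all $k$. This is possible because $d\ge d_0+\bar K+2$. Let $\zeta(u)=(Tu)_1+i(Tu)_2$ and $z_k=\zeta(\hat m_k)$. Let $P_k$ be the complex polynomial of degree less than $3\hat K$ with
\[
 P_k(z_l)=\one\{k=l\},\qquad P_k'(z_l)=P_k''(z_l)=0\qquad(l\le\hat K).
\]
Define $W_k(u)=e^{-\|Nu\|_2^2}\operatorname{Re}P_k\{\zeta(u)\}$ and
\[
 \widetilde W_k(x)=W_k(A^\top x)\,\one\bigl\{|W_k(A^\top x)|(1+\|x\|_2^2/p)\le1/r\bigr\}.
\]
With sums over block 3, put
\[
 \hat\mu_k=\frac{\sum_i\widetilde W_k(X_i)X_i}{\sum_i\widetilde W_k(X_i)},\qquad
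 \hat\Gamma=\frac{\sum_i\widetilde W_1(X_i)(X_i-\hat\mu_1)(X_i-\hat\mu_1)^\top}{\sum_i\widetilde W_1(X_i)}.
\]
The exponential weight distorts the shape in $d_0$ directions. We undo this with $\hat\Gamma_A=A^\top\hat\Gamma A$, $\hat B=\hat\Gamma A\hat\Gamma_A^{-1}$ and
\begin{equation}\label{eq:Sigmahat}
 \tilde\Sigma=\hat\Gamma+\hat B\Bigl\{\frac{(\hat\Gamma_A)_{11}}{\hat S_{11}}\hat S-\hat\Gamma_A\Bigr\}\hat B^\top,\qquad \hat\Sigma=p\tilde\Sigma/\tr\tilde\Sigma.
\end{equation}

\subsubsection*{Sparse precision matrix and discriminant vectors}
We use the linear programs of \citet{CLL} and \citet{CL}. For $z\in\R^p$ let $v(z)$ minimize $\|v\|_1$ subject to $\|\hat\Sigma v-z\|_\infty\le C_2r$. Put $\hat b_k=v(\hat\mu_k-\hat\mu_1)$ and $\tilde\Omega=(v(e_1),\dots,v(e_p))$. Among symmetric matrices with $\|\hat\Sigma\hat\Omega-I\|_{\max}\le C_2r$, let $\hat\Omega$ be closest to $\tilde\Omega$ in $\|\cdot\|_1$. This is a variant of the symmetrization of \citet{Yuan}. Set
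\[
 \hat L_k(x)=\hat b_k^\top\{x-(\hat\mu_1+\hat\mu_k)/2\},\qquad
 \hat\delta_k(x)=(x-\hat\mu_1)^\top\hat\Omega(x-\hat\mu_1)-2\hat L_k(x).
\]

\subsubsection*{Label-free radius and generator score}
Let $\Psi$ be a $p\times2\hat K$ matrix with orthonormal columns whose span contains every $\hat b_k$. Put
\[
 \hat Q=\hat\Omega-\Psi(\Psi^\top\hat\Omega^{-1}\Psi)^{-1}\Psi^\top,\qquad
 \hat\delta_\perp(x)=(x-\hat\mu_1)^\top\hat Q(x-\hat\mu_1).
\]
Whatever the label, $\hat\delta_\perp(X)/p$ is close to $\xi^2$ times an independent beta variable, whose effect is removed by a differential operator. Fix a smooth kernel $\cK$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\beta-1$. With $\cK_h=h^{-1}\cK(\cdot/h)$, define
\[
 h=(n\lambda^{2\beta})^{-1/(2\beta+1)},\qquad
 \cK_*=\prod_{j=1}^{\hat K}\Bigl(1-\frac1{p/2-j}\frac{d}{dy}\Bigr)\cK_h .
\]
From block 4 compute $\hat f(y)=n^{-1}\sum_i\cK_*[y-\log\{\hat\delta_\perp(X_i)/p\}]$. Let $\hat\phi$ be $\hat f'/\hat f$ clipped to $[-\lambda,\lambda]$ where $\hat f>0$, and zero elsewhere.

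\subsubsection*{Final classifier}
If $\min_k\hat\delta_k(x)<4p/\ell_n^2$, let $\hat G(x)$ maximize $\hat L_k(x)$. Otherwise let it maximize
\[
 \hat\eta_k=\log\hat\pi_k-\tfrac p2\hat y_k+\int_0^{\hat y_k}\hat\phi(u)\,du,\qquad \hat y_k=\log(\hat\delta_k/p).
\]

The only nonconvex part of the procedure consists of $p^{O(q)}$ minimizations in fixed dimension. An additive error $O(n^{-1/2})$ in the contrast does not affect the proofs, so they may be done on a grid of mesh $1/n$ with Monte Carlo integration. The cost is then polynomial for fixed $q$ and $\bar K$. The exponents are large, and we intend the procedure as a theoretical construction.

\section{High-dimensional theory}\label{s:theory}

\subsection{Assumptions}
Below, $c_0$ is a sufficiently small constant and $p_0$ a sufficiently large one.

\begin{assumption}[Mixture and separation]\label{a:model}
Model \eqref{eq:model} holds with $2\le K\le\bar K$, $\min_k\pi_k\ge1/M$, the spectrum of $\Sigma$ in $[1/M,M]$, and
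\begin{equation}\label{eq:quant}
 \Prob(1/M\le\xi\le M)\ge1/M.
\end{equation}
For all $k\ne l$, $\|\mu_k\|_{(q)}\le M$ and $\|\mu_k-\mu_l\|_{(q)}\ge1/M$. Also $p\ge p_0$ and $qr^2\le c_0$.
\end{assumption}

Condition \eqref{eq:quant} only fixes the scale of the noise. For $q=1$ the centers are bounded coordinatewise, they may be dense, and any two differ by at least $1/M$ in some unknown coordinate. The clusters may overlap heavily.

\begin{assumption}[Sparse precision matrix]\label{a:prec}
Each row of $\Omega$ has at most $s_\Omega\le p$ nonzero entries, $s_\Omega r\le c_0$, and $\|\Omega(\mu_k-\mu_l)\|_\infty\le M$ for all $k,l$.
\end{assumption}

After enlarging $M$, the last bound holds if either $\|\Omega\|_1$ or the Mahalanobis distances between the centers are bounded. No incoherence condition is imposed.

\begin{assumption}[Sparse discriminant vectors]\label{a:disc}
For all $k,l$, $\|\Omega(\mu_k-\mu_l)\|_0\le s\le p$ and $\|\Omega(\mu_k-\mu_l)\|_2\le M$. Also $sr\le c_0$ and $s_\Omega\le s\sqrt p$.
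\end{assumption}

This is the kind of sparsity used by \citet{CMZ}. Under it, a Mahalanobis distance $\Delta$ between two centers implies $\|\mu_k-\mu_l\|_{(s)}\ge\Delta/\sqrt M$. So for $q=s$ the separation in Assumption~\ref{a:model} is ordinary Mahalanobis separation.

Some restriction on the centers is necessary. Take Gaussian clusters with $\Sigma=I$, equal weights, and $\mu_1=-\mu_2$ uniform on $\{\pm\Delta/(2\sqrt p)\}^p$. For $m$ labeled observations, the $\chi^2$-divergence from the model $\mu_1=\mu_2=0$ is $\cosh^p\{m\Delta^2/(4p)\}-1$, which vanishes if $p\gg m^2$. Applied to the sample and two test points, this gives $\E\{1-2R(\tilde G)\}^2\to0$ for every procedure $\tilde G$, however large the fixed $\Delta$ is.

\begin{assumption}[Generator regularity]\label{a:gen}
The integer $\beta\ge2$ is fixed, $1\le\lambda\le p^{3/5}$, and $ph\ge1$. The variable $Y$ has a density $f$, and there is a Borel set $\cY$ with $\Prob(Y\notin\cY)\le1/n$ with the following property. On each interval $[y-1/\lambda,y+1/\lambda]$ with $y\in\cY$, the density $f$ is positive and of class $C^\beta$, and $|f^{(j)}|\le\lambda^jf$ for $1\le j\le\beta$.
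\end{assumption}

Letting $\lambda$ grow admits radial laws that concentrate as $p$ increases, such as the Gaussian. The condition $ph\ge1$ defines our high-dimensional regime. For $\beta=2$ and bounded $\lambda$ it says that $p$ is at least of order $n^{1/5}$. The generator term in \eqref{eq:rate} is
\[
 \gamma_n=\frac1{np^2h^3}=\frac{\lambda^2}{p^2}\Bigl(\frac\lambda n\Bigr)^{\frac{2\beta-2}{2\beta+1}}.
\]

\subsection{Parameter consistency}

\begin{theorem}[Parameter rates for an arbitrary radial law]\label{t:par}
Under Assumption~\ref{a:model} there is an event $\cG$, determined by the first three blocks and of probability at least $1-(np)^{-1}$, on which $\hat K=K$ and, after relabeling,
\[
 \|\hat\pi-\pi\|_\infty+\max_k\|\hat\mu_k-\mu_k\|_\infty+\|\hat\Sigma-\Sigma\|_{\max}\le Cr.
\]
Moreover $\E(\|\hat\pi-\pi\|_\infty^2;\cG)\le C/n$. If Assumption~\ref{a:prec} also holds, then on $\cG$
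\[
 \|\hat\Omega-\Omega\|_1\le Cs_\Omega r,\qquad \|\hat\Omega-\Omega\|_{\rm F}\le C\sqrt{ps_\Omega}\,r,\qquad \varsigma:=\tr(\hat\Omega\Sigma)/p=1+O(r).
\]
If Assumption~\ref{a:disc} holds as well, then $\|\hat b_k-b_k\|_2\le C\sqrt s\,r$ and $\|\hat b_k-b_k\|_1\le Csr$ on $\cG$.
\end{theorem}

The radial score is $-(\log g)'(u)=[p/2-\phi\{\log(u/p)\}]/u$, so its relative error is of order $|\hat\phi-\phi|/p$. If $p>n^{5/4}$, clipping alone makes this at most $2\lambda/p\le2n^{-1/2}$ near $\cY$. The next result covers smaller $p$. The shift by $\log\varsigma$ appears because radii are measured with $\hat\Omega$.

\begin{proposition}[Generator score]\label{p:score}
Suppose Assumptions~\ref{a:model}--\ref{a:gen} hold and $p\le n^{5/4}$. Let $\E_4$ denote expectation over block 4. On $\cG$, for $y\in\cY$ with $e^{y/2}\ge1/\ell_n$ and for $1\le t\le1/(4\lambda h)$,
\[
 p^{-2}\,\E_4\sup_{|u-y|\le th}|\hat\phi(u+\log\varsigma)-\phi(u)|^2\le C\{sr^2+\gamma_n+t\gamma_n/f(y)\}.
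\]
\end{proposition}

\subsection{Misclustering error and minimax optimality}

\begin{theorem}[Excess misclustering error]\label{t:risk}
Under Assumptions~\ref{a:model}--\ref{a:gen},
\[
 \E\,\cE(\hat G)\le C\Bigl\{\frac{s\log p}n+\frac{\E(\xi\wedge\sqrt n)}n+\gamma_n\Bigr\}.
\]
\end{theorem}

Fix $(n,p,q,s,s_\Omega,\beta,\lambda)$ satisfying the numerical conditions in the four assumptions. Let $\mathcal F$ be the set of laws $F$ satisfying \eqref{eq:quant} and Assumption~\ref{a:gen}. Let $\cP(F)$ be the set of mixtures with radial law $F$ satisfying Assumptions~\ref{a:model}--\ref{a:disc}. Let $\cP$ be the union of $\cP(F)$ over $F\in\mathcal F$ with $\E\xi\le M$.

\begin{theorem}[Lower bounds]\label{t:low}
Let $2\le s\le s_\Omega\wedge\sqrt p$. The following bounds hold even for procedures that observe the labels of the sample.
\begin{enumerate}
\item[(a)] For every $F\in\mathcal F$, known to the procedure,
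\[
 \inf_{\tilde G}\sup_{\cP(F)}\E\,\cE(\tilde G)\ge c\,\frac{s\log p+\E(\xi\wedge\sqrt n)}n,\qquad
 \inf_{\check\Omega}\sup_{\cP(F)}\E\|\check\Omega-\Omega\|_1\ge cs\sqrt{\frac{\log p}n}.
\]
\item[(b)] If $\lambda$ exceeds a constant $\lambda_0(\beta)$, then $\mathcal F$ contains laws with $\E\xi\le M$, and $\inf_{\tilde G}\sup_{\cP}\E\,\cE(\tilde G)\ge c\gamma_n$.
\end{enumerate}
\end{theorem}

Taking $s=s_\Omega$ in (a) shows that the bound on $\|\hat\Omega-\Omega\|_1$ in Theorem~\ref{t:par} is optimal. Theorems~\ref{t:risk} and~\ref{t:low} together give the following.

\begin{corollary}[Minimax rate]\label{c:rate}
If $2\le s\le s_\Omega\wedge\sqrt p$ and $\lambda\ge\lambda_0(\beta)$, then, with or without labels,
\[
 \inf_{\tilde G}\sup_{\cP}\E\,\cE(\tilde G)\asymp\frac{s\log p}n+\gamma_n.
\]
For $\beta=2$ and fixed $\lambda$ the rate is $s\log p/n+n^{-2/5}p^{-2}$.
\end{corollary}

The square of \eqref{eq:FZ} is of order $s_\Omega^2\log p/n+(\log n/n)^{4/5}$, so both terms are improved. The generator term has the usual nonparametric order $n^{-4/5}$ at $p\asymp n^{1/5}$, and it is $O(1/n)$ once $p\ge n^{3/10}$.

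For the most common heavy-tailed models no regularity has to be assumed. Call $F$ a \emph{Gaussian scale mixture} if $\xi^2$ has the law of $\upsilon\chi_p^2/p$, with $\upsilon>0$ independent of the chi-square variable. This covers the Gaussian, $t$, Laplace and slash laws simulated by \citet{FZ}.

\begin{corollary}[Adaptation to Gaussian scale mixtures]\label{c:gsm}
Fix $a>0$, let $p\ge n^a$, and use $\lambda=p^{3/5}$ and $\beta=\max(2,\lceil8/a\rceil)$. Under Assumptions~\ref{a:model}--\ref{a:disc}, uniformly over Gaussian scale mixtures $F$,
\[
 \E\,\cE(\hat G)\le C\{s\log p+\E(\xi\wedge\sqrt n)\}/n.
\]
If $2\le s\le s_\Omega\wedge\sqrt p$, this is, for each such $F$, the minimax rate over $\cP(F)$ with $F$ and the labels known.
\end{corollary}

For $t_\nu$ clusters with fixed $\nu$, $\Prob(\xi>x)$ is of order $x^{-\nu}$ for $x\ge1$. The rate is then $s\log p/n$ for $\nu\ge1$, which includes Cauchy clusters, and $s\log p/n+n^{-(1+\nu)/2}$ for $\nu<1$.

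\section{Conclusion}\label{s:concl}
In the regime studied here, missing labels cost only a constant factor in the excess misclustering error. An unknown generator costs $\gamma_n$, which becomes negligible as the dimension grows. Heavy tails can change the rate only when the radius has no bounded first moment.

Several questions remain. We have not determined the rate when $ph<1$, when $\lambda>p^{3/5}$, or when the separation diverges. The search over frames is polynomial only for bounded $q$. The constants come from a compactness argument and are not explicit, and we report no numerical experiments. It would be useful to know whether a practical EM-type algorithm attains \eqref{eq:rate}.

\appendix
\section{Proofs of the main results}\label{s:proofs}

\subsection{Preliminary lemmas}

\begin{lemma}[Uniform law on the sphere]\label{l:sphere}
For a unit vector $v$, a symmetric matrix $B$ and $t\ge1$,
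\[
 \Prob(|v^\top V|>t)\le2e^{-t^2/2},\qquad \Prob(|V^\top BV-\tr B|>Ct\|B\|_{\rm F})\le2e^{-t}.
\]
For fixed $j$ and large $p$, the density of $(V_1,\dots,V_j)$ is at most $Ce^{-\|x\|_2^2/4}$ and is bounded below on any fixed bounded set.
\end{lemma}

\begin{proof}
The first bound is the standard spherical cap bound. For the second, replace $B$ by its traceless part, which does not increase $\|B\|_{\rm F}$, and write $V=\sqrt p\,\mathsf g/\|\mathsf g\|_2$ with $\mathsf g$ standard Gaussian. Then $V^\top BV=\E(\mathsf g^\top B\mathsf g\mid V)$, so Jensen's inequality transfers the sub-exponential bound for Gaussian quadratic forms. The density equals $c_{p,j}(1-\|x\|_2^2/p)_+^{(p-j-2)/2}$ with $c_{p,j}\to(2\pi)^{-j/2}$.
\end{proof}

\begin{lemma}[Rigidity]\label{l:rigid}
Let $S,S'\succ0$ and $B$ be real symmetric $d\times d$ matrices. Let $H$ be a smooth complex function on $\{|t|_S<\tau_0\}$ whose derivative vanishes along a subspace $\mathcal N$ of dimension at least two. Let $\alpha$ be real, continuous and not identically zero on $(0,\tau_0)$. Suppose that $\nabla H(t)+\alpha(|t|_S)Bt$ is a complex multiple of $S't$ for all $t\ne0$. Then there are real numbers $\alpha_0\ne0$ and $\alpha_1$ such that
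\[
 H(t)=H(0)-\tfrac12\alpha_0\,t^\top(B-\alpha_1S')t .
\]
\end{lemma}

\begin{proof}
Let $P$ be the projection onto $\mathcal N$. The vectors $PBt$ and $PS't$ are linearly dependent on the open set where $\alpha(|t|_S)\ne0$, so their $2\times2$ minors vanish identically. In a basis of $\mathcal N$, the coordinates of $PS't$ are at least two independent linear forms. Unique factorization gives $PB=\alpha_1PS'$.

Put $B_0=B-\alpha_1S'$. The vector $\nabla H(t)+\alpha(|t|_S)B_0t$ is a multiple of $S't$ and is annihilated by $P$. It therefore vanishes when $PS't\ne0$, and by continuity for all $t\ne0$. If $B_0=0$, take $\alpha_0=1$. Otherwise, for $v\in\mathcal N$ we have $B_0v=0$ and $\nabla H(t+v)=\nabla H(t)$. Hence $\alpha$ is constant on $[|t|_S,\tau_0)$ whenever $B_0t\ne0$. Such $t$ can be arbitrarily small, so $\alpha$ is a nonzero constant $\alpha_0$.
\end{proof}

For $A\in\cA$ put $\sigma^2=\tr(A^\top\Sigma A)/d$, $S=A^\top\Sigma A/\sigma^2$ and $m_k=A^\top\mu_k$. Then $\theta_A=((\pi_k,m_k)_k,S)$ lies in $\Theta_K(0)$, and
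\begin{equation}\label{eq:U}
 U:=A^\top X=m_Z+S^{1/2}\varepsilon,\qquad \varepsilon=\xi S^{-1/2}A^\top\Sigma^{1/2}V.
\end{equation}
The vector $\varepsilon$ has the law of $\sigma\xi(V_1,\dots,V_d)$. So $U$ has characteristic function
\[
 \varphi_A(t)=\psi(|t|_S)\chi_{\theta_A}(t),\qquad \psi(\tau)=\E\Lambda(\tau\|\varepsilon\|_2),
\]
where $\Lambda$ is the characteristic function of one coordinate of a uniform unit vector in $\R^d$. We have $\Lambda(x)<1$ for $x>0$, and the classical Bessel function estimate gives $|\Lambda(x)|+|\Lambda'(x)|\le C(1+x)^{-(d-1)/2}$. Write $\operatorname{dist}$ for Euclidean distance between parameters, minimized over relabelings.

\begin{lemma}[Stability, uniformly in the generator]\label{l:stab}
Suppose Assumption~\ref{a:model} holds, $A\in\cA$ and $\theta'\in\Theta_J(\Delta_0)$. If $K<J\le\bar K$, then $\cD(\varphi_A,\theta')\ge c$. If $J=K$, then $\cD(\varphi_A,\theta')\ge c\operatorname{dist}(\theta_A,\theta')$.
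\end{lemma}

\begin{proof}
We argue by compactness, as is usual for inverse bounds in finite mixtures \citep{Chen}. If the lemma fails, there are sequences $\theta_j,\theta_j',\psi_j$, with $J$ and $K$ fixed and $\varphi_j=\psi_j(|\cdot|_{S_j})\chi_{\theta_j}$, such that $\cD(\varphi_j,\theta_j')\to0$. When $J=K$, moreover, $\cD(\varphi_j,\theta_j')/\operatorname{dist}(\theta_j,\theta_j')\to0$. Along a subsequence, $\theta_j\to\theta$, $\theta'_j\to\theta'$, and the laws of $\|\varepsilon\|_2$ converge weakly on $[0,\infty]$ to a law $\nu$. By \eqref{eq:quant} and Lemma~\ref{l:sphere}, $\nu$ gives positive mass to $[1/C,C]$.

The decay of $\Lambda$ and $\Lambda'$ shows that $\psi_j$ converges in $C^1_{\rm loc}(0,\infty)$ to $\psi(\tau)=\int_{[0,\infty)}\Lambda(\tau x)\,d\nu(x)$. We have $\psi(0+)>0$ and $\psi(\tau)<\psi(0+)$ for $\tau>0$. Hence $\alpha(\tau)=\psi'(\tau)/\{\tau\psi(\tau)\}$ is continuous and not identically zero on every small interval $(0,\tau_0)$.

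\emph{Step 1: the limits agree.} By bounded convergence, $\varphi=\psi(|\cdot|_S)\chi_\theta$ satisfies $\cD(\varphi,\theta')=0$. Thus $\varphi/\chi_{\theta'}$ is constant on each small ellipsoid $\{|t|_{S'}=\tau\}$. With $H=\log(\chi_\theta/\chi_{\theta'})$, it follows that $\nabla H+\alpha(|t|_S)St$ is a multiple of $S't$ near zero. The function $H$ is constant along the orthogonal complement of all the centers, which has dimension at least $d-2\bar K\ge2$. Lemma~\ref{l:rigid} and analytic continuation give
\[
 \chi_\theta(t)=\chi_{\theta'}(t)\exp\{-\alpha_0t^\top(S-\alpha_1S')t/2\},\qquad t\in\R^d.
\]
If $S\ne\alpha_1S'$, one of $\chi_\theta,\chi_{\theta'}$ tends to zero along a line through the origin. This is impossible, since its mean square on that line is at least the sum of its squared weights. So $\chi_\theta=\chi_{\theta'}$, and $S=S'$ by the trace constraint. Since $\theta'$ has $J$ distinct centers, $J>K$ is excluded. If $J=K$, relabel so that $\theta=\theta'$.

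\emph{Step 2: linearization.} Let $\epsilon_j=\|\theta_j'-\theta_j\|_2$. Along a subsequence, $(\theta'_j-\theta_j)/\epsilon_j$ tends to a unit vector $((\dot\pi_k,\dot m_k)_k,\dot S)$ with $\sum_k\dot\pi_k=0$ and $\tr\dot S=0$. Put $\tilde\varphi_j=\psi_j(|\cdot|_{S'_j})\chi_{\theta'_j}$. Locally uniformly off the origin, $(\tilde\varphi_j-\varphi_j)/\epsilon_j$ converges to
\[
 \dot\varphi(t)=\psi(|t|_S)\dot\chi(t)+\chi_\theta(t)\frac{\psi'(|t|_S)}{2|t|_S}t^\top\dot St,\qquad
 \dot\chi(t)=\sum_k(\dot\pi_k+i\pi_kt^\top\dot m_k)e^{it^\top m_k}.
\]
The contrast is a seminorm in its first argument, and $\cD(\tilde\varphi_j,\theta_j')=0$. Fatou's lemma therefore gives $\cD(\dot\varphi,\theta)=0$. So, with $H=\dot\chi/\chi_\theta$, the function $H(t)+\alpha(|t|_S)t^\top\dot St/2$ is constant on each small ellipsoid $\{|t|_S=\tau\}$. Differentiating tangentially shows that $\nabla H+\alpha(|t|_S)\dot St$ is a multiple of $St$.

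Apply Lemma~\ref{l:rigid} with $\mathcal N$ orthogonal to all $m_k$ and $\dot m_k$. Since $H(0)=0$, we get $\dot\chi=-\frac12\alpha_0t^\top(\dot S-\alpha_1S)t\,\chi_\theta$. Distinct exponentials are linearly independent over the polynomials, so
\[
 \dot\pi_k+i\pi_kt^\top\dot m_k=-\tfrac12\pi_k\alpha_0t^\top(\dot S-\alpha_1S)t\quad\text{for all }k,t.
\]
Thus $\dot\pi_k=0$, $\dot m_k=0$ and $\dot S=\alpha_1S$. The trace constraint forces $\dot S=0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{t:par}}

\emph{Step 1: the projected fit.} For each of the $m=\binom K2$ pairs choose a $q$-sparse unit vector whose inner product with $\mu_k-\mu_l$ is at least $1/M$. Let $\mathsf g$ be standard Gaussian in the span of these vectors. Then $\Prob\{|\mathsf g^\top(\mu_k-\mu_l)|\le1/(2mM)\}\le0.4/m$ and $\Prob(\|\mathsf g\|_2^2\ge2m)\le1/2$. So some $\bar K^2q$-sparse unit vector separates all centers by $(2m)^{-3/2}/M\ge4\Delta_0$. The nearest net point gives a frame with $\theta_A\in\Theta_K(2\Delta_0)$.

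Let $\|\cdot\|$ be the norm of $L^2\{\|t\|_2\le M\}$. A change of variables gives $|\cD(\varphi,\theta)-\cD(\tilde\varphi,\theta)|\le C\|\varphi-\tilde\varphi\|$. For fixed $A$, $\E\|\hat\varphi^{(j)}_A-\varphi_A\|^2\le C/n$. By the bounded differences inequality, this norm exceeds $C\sqrt{(1+t)/n}$ with probability at most $e^{-t}$. Hence $\max_A\|\hat\varphi_A^{(1)}-\varphi_A\|\le C\sqrt q\,r$ with probability at least $1-(np)^{-2}$.

On that event $J=K$ is accepted, because $\cD(\varphi_A,\theta_A)=0$. By Lemma~\ref{l:stab}, every $J>K$ is rejected, and the selected frame has $\theta_A$ within $C\sqrt q\,r\le\Delta_0/2$ of $\Theta_K(2\Delta_0)$. So $\theta_A\in\Theta_K(\Delta_0)$, and the same lemma gives
\[
 \operatorname{dist}(\hat\theta,\theta_A)\le C\|\hat\varphi^{(2)}_A-\varphi_A\|.
\]
Given block 1, the right side has second moment at most $C/n$, and it is at most $Cr$ with probability at least $1-(np)^{-2}$. We condition on blocks 1 and 2, assume these events, and label the true components to match $\hat\theta$.

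\emph{Step 2: concentration.} With $\varepsilon$ as in \eqref{eq:U}, put $U'=\hat m_Z+\hat S^{1/2}\varepsilon$ and $U_t=(1-t)U'+tU$ for $t\in[0,1]$. The nodes $z_k$ are bounded and at least $\Delta_0/M$ apart. Hence
\[
 |W_k(u)|+\|\nabla W_k(u)\|_2\le\bar W(u):=C(1+\|u\|_2)^{3\bar K}e^{-\|Nu\|_2^2}.
\]
Given $(Z,\xi)$, the vector $NU_t$ has density at most $C\xi^{-d_0}$ by Lemma~\ref{l:sphere}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:env}
 \E\{\bar W(U_t)^4(1+\xi)^{12}\mid\xi\}\le C(1+\xi)^{12\bar K+12-d_0/2}=C.
\end{equation}
This bound replaces a moment assumption on $\xi$.

Let $\mathcal V$ consist of the coordinate vectors and the columns of $A$. Add the columns of $\Omega$ under Assumption~\ref{a:prec}, and the $b_k$ under Assumption~\ref{a:disc}. Each $v\in\mathcal V$ satisfies $\|v\|_2+\max_k|v^\top(\mu_k-\mu_1)|\le C$. Let $\mathsf Q$ be a product of zero, one or two factors $v^\top(X-\mu_1)$ with $v\in\mathcal V$. Then $|\mathsf Q|\le(1+\xi)^2\mathsf G$ for a variable $\mathsf G$ with $\E\mathsf G^j\le C^jj!$. Also $1+\|X\|_2^2/p\asymp(1+\xi)^2$ and $\|U-U'\|_2\le Cr(1+\|\varepsilon\|_2)$. From \eqref{eq:env} and H\"older's inequality,
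\begin{align*}
 \E|\{W_k(U)-W_k(U')\}\mathsf Q|&\le Cr\sup_t\E\{\bar W(U_t)(1+\|\varepsilon\|_2)|\mathsf Q|\}\le Cr,\\
 \E|\{\widetilde W_k(X)-W_k(U)\}\mathsf Q|&\le Cr\,\E\{\bar W(U)^2(1+\xi)^4\mathsf G\}\le Cr,\\
 \E|\widetilde W_k(X)\mathsf Q|^j&\le(C/r)^{j-2}\E\{\bar W(U)^2(1+\xi)^4\mathsf G^j\}\le Cj!\,(C/r)^{j-2},\quad j\ge2.
\end{align*}
By Bernstein's inequality, the sample mean of $\widetilde W_k(X)\mathsf Q$ is within $C\{\sqrt{t/n}+t/(nr)\}$ of its expectation with probability at least $1-2e^{-t}$. Take $t=C\log(np)$ and a union bound over the $O(p^2)$ choices of $(k,\mathsf Q)$. With probability at least $1-(np)^{-2}$,
\begin{equation}\label{eq:conc}
 \Bigl|n^{-1}\sum_i\widetilde W_k(X_i)\mathsf Q_i-\E\{W_k(U')\mathsf Q\}\Bigr|\le Cr\quad\text{for all }k,\mathsf Q.
\end{equation}
Let $\cG$ be the intersection of this event with those of Step 1.

\emph{Step 3: the surrogate-label identity.} We have $T(U'-\hat m_Z)=\sigma\xi\Phi^\top V$, where
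\[
 \Phi^\top=\sigma^{-1}T\hat S^{1/2}S^{-1/2}A^\top\Sigma^{1/2}
\]
has orthonormal rows. Let $\Phi_0$ be the last $d_0$ columns of $\Phi$. Since $N\hat m_k=0$, the weight $w=e^{-\|NU'\|_2^2}=\exp(-\sigma^2\xi^2\|\Phi_0^\top V\|_2^2)$ does not depend on $Z$.

Given $Z=l$, rotate $V$ by an angle $\vartheta$ in the plane of the first two columns of $\Phi$. This preserves the law of $V$ and the value of $w$. It turns $\zeta(U')$ into $z_l+e^{i\vartheta}\{\zeta(U')-z_l\}$. So $P_k\{\zeta(U')\}-\one\{k=l\}$ contains only the frequencies $e^{ij\vartheta}$ with $j\ge3$, while $\mathsf Q$ is a real trigonometric polynomial in $\vartheta$ of degree at most two. Averaging over $\vartheta$ gives
\begin{equation}\label{eq:surr}
 \E\{W_k(U')\mathsf Q\}=\E[w\,\one\{Z=k\}\,\mathsf Q].
\end{equation}

By symmetry, $\E(w\xi V)=0$ and
\[
 \E(w\xi^2VV^\top)/\E w=\kappa I+(\kappa'-\kappa)\Phi_0\Phi_0^\top
\]
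for scalars $\kappa,\kappa'$. We have $\E w,\kappa,\kappa'\asymp1$. The lower bounds follow from \eqref{eq:quant} and Lemma~\ref{l:sphere}, and the upper bounds follow as in \eqref{eq:env}. Put $\Gamma=\kappa\Sigma+(\kappa'-\kappa)\Sigma^{1/2}\Phi_0\Phi_0^\top\Sigma^{1/2}$. Then \eqref{eq:conc} and \eqref{eq:surr} give
\begin{equation}\label{eq:forms}
 |v^\top(\hat\mu_k-\mu_k)|+|v^\top(\hat\Gamma-\Gamma)v'|\le Cr,\qquad v,v'\in\mathcal V.
\end{equation}

\emph{Step 4: the shape.} Let $\Gamma_A=A^\top\Gamma A\succeq cI$ and $B=\Sigma A(A^\top\Sigma A)^{-1}$. The columns of $\Sigma^{1/2}\Phi_0$ lie in the range of $B$, and $A^\top B=I$. Therefore
\[
 \Gamma A\Gamma_A^{-1}=B,\qquad \kappa\Sigma=\Gamma+B(\kappa\sigma^2S-\Gamma_A)B^\top.
\]
The choice of $T$ gives $N\hat Se_1=0$, so $\Phi_0^\top\Sigma^{1/2}Ae_1=\sigma N\hat S^{1/2}S^{1/2}e_1=O(r)$. Hence $(\Gamma_A)_{11}/S_{11}=\kappa\sigma^2+O(r)$. By \eqref{eq:Sigmahat}, $v^\top\tilde\Sigma v'$ is a locally Lipschitz function of $\hat S$ and boundedly many forms covered by \eqref{eq:forms}. It thus equals $\kappa v^\top\Sigma v'+O(r)$. Averaging the diagonal gives $\tr\tilde\Sigma/p=\kappa+O(r)$, and so
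\begin{equation}\label{eq:Sforms}
 |v^\top(\hat\Sigma-\Sigma)v'|\le Cr,\qquad v,v'\in\mathcal V.
\end{equation}
This proves the first part of the theorem.

\emph{Step 5: the linear programs.} By \eqref{eq:forms} and \eqref{eq:Sforms}, the vectors $b_k$ and the columns of $\Omega$ are feasible. Let $u$ be the difference between a feasible point and the target. Then
\begin{equation}\label{eq:dz}
 \|\Sigma u\|_\infty\le Cr(1+\|u\|_1),\qquad \|u\|_2^2\le M\|u\|_1\|\Sigma u\|_\infty.
\end{equation}
For the $\ell_1$-minimizer and an $m$-sparse target, $\|u\|_1\le2\sqrt m\|u\|_2$. When $mr\le c_0$, this yields $\|u\|_2\le C\sqrt m\,r$ and $\|u\|_1\le Cmr$. This gives the bounds for $\hat b_k$, and $\|\hat\Omega-\Omega\|_1\le2\|\tilde\Omega-\Omega\|_1\le Cs_\Omega r$. Finally, \eqref{eq:dz} applies to each column $u$ of $\hat\Omega-\Omega$ and gives $\|\Sigma u\|_\infty\le Cr$ and $\|u\|_2^2\le Cs_\Omega r^2$. The trace and Frobenius bounds follow. \qed

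\subsection{Proof of Proposition~\ref{p:score}}
In this subsection and the next we condition on the first three blocks and work on $\cG$. Put
\[
 \epsilon=\sqrt s\,r,\qquad \rho_0=r\sqrt{(s\vee s_\Omega)/p}+r^2,\qquad \rho=\ell_n^3\rho_0.
\]
Since $ph\ge1$, we have $n\le p^{2\beta+1}$, so $\ell_n\le C\log p$ and $r^2\le C\log p/n$. Since $s_\Omega\le s\sqrt p$, we have $\rho\le\ell_n^3(p^{-1/4}\epsilon+r^2)\le C\epsilon$. If $p\le n^{5/4}$, then in addition
\begin{equation}\label{eq:small}
 r\le n^{-1/3},\qquad\lambda h\le n^{-1/(8\beta+4)},\qquad \lambda^2\rho/p\le C\epsilon,\qquad \rho\le h.
\end{equation}
The second bound uses $\lambda h=(\lambda/n)^{1/(2\beta+1)}$ and $\lambda\le n^{3/4}$. The third uses $\lambda^2/p\le p^{1/5}\le n^{1/4}$. For the fourth, $h\ge\lambda^{-4/5}n^{-1/5}\ge p^{-12/25}n^{-1/5}\ge n^{-4/5}$, whereas $\rho\le\ell_n^3(\sqrt{r/p}+r^2)$.

\begin{lemma}[Fitted radii]\label{l:radii}
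For a new observation $X$,
\begin{equation}\label{eq:Lerr}
 \hat L_k(X)-L_k(X)=O(\epsilon)+\xi v_k^\top V,
\end{equation}
where $v_k$ is a fixed vector with $\|v_k\|_2\le C\epsilon$. There are functions $\sB,a_0,a_1,a_2$ of $(Z,V)$, with $\sB\sim\operatorname{Beta}(p/2-K,K)$, and an event $\cH$ determined by $(Z,V)$, with $\Prob(\cH^c)\le r^{60}$, on which
\begin{gather}
 |\delta_k-p\xi^2|\le C(1+\ell_n\xi),\qquad |\hat\delta_k-\varsigma\delta_k|\le Cp\ell_n\rho_0(1+\xi)^2,\label{eq:rad}\\
 \frac{\hat\delta_\perp}{\varsigma p}=(\sB+a_2)\xi^2+a_1\xi+a_0,\qquad |a_j|\le C\ell_n\rho_0,\qquad 1-\sB\le C\ell_n/p.\label{eq:perp}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:forms}, $|\hat b_k^\top(\hat\mu_l-\mu_l)|\le Cr+\|\hat b_k-b_k\|_1\|\hat\mu_l-\mu_l\|_\infty\le Cr$. Since $\|\mu_k-\mu_l\|_2\le C$, this gives \eqref{eq:Lerr} with $v_k=\Sigma^{1/2}(\hat b_k-b_k)$.

Let $Q=\Omega-\Psi(\Psi^\top\Sigma\Psi)^{-1}\Psi^\top$. Then $\Sigma^{1/2}Q\Sigma^{1/2}$ is a projection of rank $p-2K$, so $\sB=V^\top\Sigma^{1/2}Q\Sigma^{1/2}V/p$ has the stated law. Also $Q\Sigma\Psi=0$, so $Q(\mu_k-\mu_1)=Q\Sigma(b_k-\hat b_k)$ has norm $O(\epsilon)$. The matrix $\hat Q-Q$ differs from $\hat\Omega-\Omega$ by a matrix of rank at most $2K$ and spectral norm $O(s_\Omega r)$. Hence both pairs $(P,\hat P)=(\Omega,\hat\Omega)$ and $(Q,\hat Q)$ satisfy
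\[
 \|\hat P-P\|_{\rm op}\le Cs_\Omega r,\quad\|\hat P-P\|_{\rm F}\le Cp\rho_0,\quad\tr\{(\hat P-P)\Sigma\}=(\varsigma-1)p+O(p\rho_0).
\]
Moreover $\|\hat\mu_1-\mu_1\|_2\le C\sqrt p\,r$ and $\epsilon+s_\Omega r+\sqrt p\,r+pr^2\le Cp\rho_0$.

Expand the difference
\[
 (X-\hat\mu_1)^\top\hat P(X-\hat\mu_1)-(X-\mu_1)^\top P(X-\mu_1)
\]
in powers of $\xi$. The constant term is $O(p\rho_0)$. The coefficient of $\xi$ is a linear form in $V$ of norm $O(p\rho_0)$. The coefficient of $\xi^2$ is $V^\top\Sigma^{1/2}(\hat P-P)\Sigma^{1/2}V$. Apply Lemma~\ref{l:sphere} at a level of order $\ell_n$ to these forms, to $p(1-\sB)$, and to the linear forms in $\delta_k$, in \eqref{eq:Lerr} and in $(X-\mu_1)^\top Q(X-\mu_1)$. There are boundedly many of them, and this defines $\cH$.

On $\cH$ the displayed difference is $(\varsigma-1)p\xi^2$ plus a quadratic in $\xi$ with coefficients $O(p\ell_n\rho_0)$. In addition,
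\[
 \delta_k=p\xi^2+O(\ell_n)\xi+O(1),\qquad (X-\mu_1)^\top Q(X-\mu_1)=p\sB\xi^2+O(\epsilon\ell_n)\xi+O(\epsilon).
\]
Since $\varsigma=1+O(r)$ and $1-\sB\le C\ell_n/p$, both \eqref{eq:rad} and \eqref{eq:perp} follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:score}]
If $f(y)<n^{-2}$, the claim follows from $|\hat\phi-\phi|\le2\lambda\le2/h$. So let $f(y)\ge n^{-2}$. Put $\hat Y=\log\{\hat\delta_\perp/(\varsigma p)\}$ and $\check f(u)=\hat f(u+\log\varsigma)=n^{-1}\sum_i\cK_*(u-\hat Y_i)$. The kernel $\cK_*$ is supported in $[-h,h]$, and $|\cK_*^{(j)}|\le Ch^{-1-j}$ for $j\le2$ because $ph\ge1$. On $[y-1/\lambda,y+1/\lambda]$ we have $f\asymp f(y)$.

The variable $-\log\sB$ has the law of a sum of independent exponentials with rates $p/2-j$, $j=1,\dots,K$. If $\mathsf e$ is exponential with rate $a$, integration by parts gives $\E\{(k-k'/a)(u+\mathsf e)\}=k(u)$ for smooth compactly supported $k$. Hence
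\begin{equation}\label{eq:deconv}
 \E\,\cK_*^{(j)}(u-Y-\log\sB)=(\cK_h*f)^{(j)}(u).
\end{equation}

Fix $(Z,V)\in\cH$. By \eqref{eq:perp}, $\hat Y=H(Y)$ with $H(v)=\log\{(\sB+a_2)e^v+a_1e^{v/2}+a_0\}$. Where $e^{v/2}\ge1/(10\ell_n)$, the function $H(v)-v-\log\sB$ and its first two derivatives are $O(\rho)$. For smaller $v$, $H(v)<y-1$. Both $\rho$ and $|\log\sB|$ are $o(1/\lambda)$. So on $[y-1/(2\lambda),y+1/(2\lambda)]$ the conditional density of $\hat Y$ is $\tilde f=(f\circ H^{-1})(H^{-1})'$, and
\[
 \tilde f\le Cf(y),\qquad |\tilde f^{(j)}(v)-f^{(j)}(v-\log\sB)|\le C\lambda^{j+1}\rho f(y),\quad j=0,1.
\]
Convolve with $\cK_*$, whose $L^1$ norm is bounded, and average over $(Z,V)$. The event $\cH^c$ has probability at most $n^{-20}$, and its contribution is negligible because $h\ge\rho\ge1/n$ and $f(y)\ge n^{-2}$. By \eqref{eq:deconv} and Taylor's formula, for $|u-y|\le th$,
\begin{align*}
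 |\E_4\check f^{(j)}(u)-f^{(j)}(u)|&\le C(\lambda^{j+1}\rho+\lambda^\beta h^{\beta-j})f(y),&&j=0,1,\\
 \operatorname{Var}\check f^{(j)}(u)&\le Cf(y)/(nh^{2j+1}),&&j=0,1,2.
\end{align*}
On an interval $I$ of length at least $h$, every $C^1$ function satisfies $\sup_Ik^2\le C\int_I(h^{-1}k^2+hk'^2)$. Therefore
\[
 \E_4\sup_{|u-y|\le th}|\check f^{(j)}-\E_4\check f^{(j)}|^2\le Ctf(y)/(nh^{2j+1}),\qquad j=0,1.
\]
Finally,
\[
 |\hat\phi(u+\log\varsigma)-\phi(u)|\le C\{|\check f'-f'|(u)+\lambda|\check f-f|(u)\}/f(u).
\]
This is elementary if $|\check f-f|\le f/2$, and otherwise it holds because the left side is at most $2\lambda$. Since $\lambda h\le1$ and $\lambda^{2\beta}h^{2\beta-2}=1/(nh^3)$, the expected squared supremum is at most $C[\lambda^4\rho^2+\{1+t/f(y)\}/(nh^3)]$. Divide by $p^2$ and use \eqref{eq:small}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:risk}}
The event $\cG^c$ contributes at most $1/n$. For the new observation we may discard events of probability $O(r^2)$, in particular $\cH^c$ and $\{Y\notin\cY\}$. Fix $k\ne l$ and condition on $Z=k$. Then $y_k=Y$ and
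\[
 L:=L_k-L_l=(\delta_l-\delta_k)/2=\Delta^2/2+\xi\Delta V_\parallel,\qquad \Delta=|\mu_k-\mu_l|_\Omega\asymp1,
\]
where $V_\parallel=a^\top V$ for a fixed unit vector $a$. The direction of $V-V_\parallel a$ is independent of $V_\parallel$. So by \eqref{eq:Lerr}, $\hat L=\hat L_k-\hat L_l$ satisfies
\begin{equation}\label{eq:Lhat}
 |\hat L-L|\le C\epsilon\{1+\xi(|V_\parallel|+V_\perp)\},
\end{equation}
where $V_\perp\ge0$ is sub-Gaussian and independent of $(\xi,V_\parallel)$. We also discard $\{|V_\parallel|\ge\ell_n\}$.

\emph{Step 1: small radii.} By \eqref{eq:rad}, the linear rule is used only if $\xi\le3/\ell_n$, and the scores $\hat\eta_k$ are used only if $\xi\ge1/\ell_n$. In the first case \eqref{eq:Lhat} shows that $\hat L\le0$ has probability at most $Ce^{-c\ell_n^2}\le Cr^2$. So the linear region contributes $O(r^2)$.

Put $D=\eta_k-\eta_l$ and $\hat D=\hat\eta_k-\hat\eta_l$, and let $\mathsf f_k$ be the density of cluster $k$. Choosing $l$ where $G^*=k$ costs $\pi_k\mathsf f_k-\pi_l\mathsf f_l=\pi_k\mathsf f_k(1-e^{-D})$. It remains to bound, for each pair,
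\begin{equation}\label{eq:pair}
 \E\bigl[D\,\one\{\hat D\le0<D\};\ \cH,\ Y\in\cY,\ \xi\ge1/\ell_n,\ |V_\parallel|<\ell_n\bigm|Z=k\bigr].
\end{equation}

\emph{Step 2: the error in the log-odds.} Split \eqref{eq:pair} according to $j-1\le|V_\parallel|<j$, for integers $1\le j\le\ell_n+1$. On the $j$th piece,
\[
 |y_l-Y|\le Cj(1+\xi^{-2})/p=o(1/\lambda),\qquad \hat y_m=y_m+\log\varsigma+O(\rho)\quad(m=k,l).
\]
Let $\bar\delta=(\delta_l-\delta_k)/(\log\delta_l-\log\delta_k)$ be the logarithmic mean, and let $\bar\phi$ be the average of $\phi$ between $y_k$ and $y_l$. By \eqref{eq:eta},
\begin{equation}\label{eq:D}
 D=\log(\pi_k/\pi_l)+(y_l-y_k)(p/2-\bar\phi)=\log(\pi_k/\pi_l)+\omega L,\qquad\omega=\frac{p-2\bar\phi}{\bar\delta}\asymp\xi^{-2}.
\end{equation}
The same formula holds for $\hat D$ with fitted quantities. The logarithmic mean is monotone and homogeneous, so its fitted value is $\bar\delta\{1+O(r+\rho)\}$.

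If $p>n^{5/4}$, the true and fitted averages of the score differ by at most $2\lambda\le Cp\epsilon$, and we put $\Xi_j=0$. If $p\le n^{5/4}$, put
\[
 \Xi_j=p^{-1}\sup_{|u-Y|\le t_jh}|\hat\phi(u+\log\varsigma)-\phi(u)|,\qquad t_j=Cj(1+\xi^{-2}).
\]
By \eqref{eq:small} and $ph\ge1$, this window contains $\hat y_k-\log\varsigma$ and $\hat y_l-\log\varsigma$, and $t_j\le C\ell_n^3\le1/(4\lambda h)$. Since $|\phi'|\le2\lambda^2$, the two averages differ by at most $p\,\Xi_j+C\lambda^2\rho\le Cp(\Xi_j+\epsilon)$. In both cases $\hat\omega\asymp\xi^{-2}$ and $|\hat\omega-\omega|\le C\xi^{-2}(\epsilon+\Xi_j)$. With $\epsilon_\pi=\|\hat\pi-\pi\|_\infty$ and \eqref{eq:Lhat}, we obtain
\[
 |\hat D-D|\le u_j:=C\epsilon_\pi+C(j+V_\perp)\frac{1+\xi}{\xi^2}(\epsilon+\Xi_j).
\]
The bound $u_j$ does not depend on $V_\parallel$. Furthermore $\hat D\le0$ implies $\hat L\le C\xi^2$, while $\hat L\ge c-C\xi(j+V_\perp)$. So $\hat D\le0$ forces $\xi(j+V_\perp)\ge c$.

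\emph{Step 3: the margin.} Condition on $\xi$, $V_\perp$ and block 4, with $Y\in\cY$ and $\xi\ge1/\ell_n$, and drop the restriction to $\cH$. As a function of $V_\parallel\in(-\ell_n,\ell_n)$, $D$ has derivative $\{p-2\phi(y_l)\}\xi\Delta/\delta_l\ge c/\xi$. So $\{0<D\le u_j\}$ is an interval of length at most $C\xi u_j$. By Lemma~\ref{l:sphere}, the $j$th piece contributes at most
\begin{align*}
 &Ce^{-(j-1)^2/4}\min(u_j,\xi u_j^2)\,\one\{\xi(j+V_\perp)\ge c\}\\
 &\qquad\le Ce^{-(j-1)^2/4}\bigl\{\min(\epsilon_\pi,\xi\epsilon_\pi^2)+(j+V_\perp)^8(\xi^3\wedge\xi^{-1})(\epsilon^2+\Xi_j^2)\bigr\}.
\end{align*}
For $\xi\le1$ we bounded the indicator by $C\xi^6(j+V_\perp)^6$.

Now integrate over $V_\perp$, over block 4 using Proposition~\ref{p:score}, and over $Y$. The factor $1/f(y)$ cancels against the density of $Y$, and
\[
 \int_\R(e^{3y/2}\wedge e^{-y/2})(1+e^{-y})\,dy<\infty.
\]
Summing over $j$, we find that the expectation of \eqref{eq:pair} over block 4 is at most
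\[
 C\Bigl\{\epsilon^2+\gamma_n+\int\min(\epsilon_\pi,x\epsilon_\pi^2)\,dF(x)\Bigr\}.
\]
By Theorem~\ref{t:par}, $\E\{\min(\epsilon_\pi,x\epsilon_\pi^2);\cG\}\le C(x\wedge\sqrt n)/n$ for every $x$. Since $\epsilon^2\le Cs\log p/n$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{t:low}}
We use the methods of Le Cam, Fano and Assouad \citep[Chapter 2]{Tsy}. All models below have $K=2$ and $\mu_1=-\mu_2=e_1/2$. With $D=\eta_1-\eta_2$,
\begin{equation}\label{eq:exc}
 R(G)-R(G^*)\ge c\,\E[(1\wedge|D|)\one\{G\ne G^*\}\mid Z=1].
\end{equation}

Relabeling can be ignored. By \eqref{eq:quant}, each model has Bayes risk at most $1/2-c_1$ for a constant $c_1>0$. In each of the three families, the laws of $(X,Z)$ are within total variation $c_1/4$ of a reference law. Label $\tilde G$ so as to minimize its risk under the reference law. If $\cE(\tilde G)<c_1/2$, this labeling is also the best one under the true law. So its excess risk is always at most $(2/c_1)\cE(\tilde G)$.

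\emph{The tail term.} Let $\Sigma=I$ and $\log(\pi_1/\pi_2)=\pm2t$ with $t=c/\sqrt n$. The reference law has equal weights. The two sample laws have Kullback--Leibler divergence $O(nt^2)$, so their total variation distance is at most $1/2$ for small $c$. Given $Z=1$, consider the event
\[
 Y\in\cY,\qquad\xi\ge1/M,\qquad|V_1+1/(2\xi)|\le t\xi/4.
\]
On it $|L|\le t\xi^2/4$ and $|y_2-y_1|\le1/p$, so \eqref{eq:D} holds with $|\omega L|\le t$. The two log-odds thus have opposite signs and modulus at least $t$. By \eqref{eq:exc} and Lemma~\ref{l:sphere}, the two excess risks of any rule sum to at least
\[
 ct\,\E(1\wedge t\xi;\ Y\in\cY,\ \xi\ge1/M)\ge\frac cn\,\E(\xi\wedge\sqrt n;\ Y\in\cY,\ \xi\ge1/M).
\]
The last expectation is at least $c$ by \eqref{eq:quant}, and it differs from $\E(\xi\wedge\sqrt n)$ by at most $2$. Le Cam's two-point bound gives $c\,\E(\xi\wedge\sqrt n)/n$.

\emph{The sparse term.} Take equal weights and $\tau^2=c_2s\log p/n$ with $c_2$ small. By the sparse Varshamov--Gilbert bound \citep[Lemma 4.10]{Mas}, there are at least $\exp(cs\log p)$ subsets of $\{2,\dots,p\}$ of size $s-1$ whose symmetric differences have size at least $(s-1)/2$. Let $v$ range over their indicator vectors, scaled to norm $\tau$. With $c_\tau=(1-\tau^2)^{1/2}$, let $P_v$ be the law of $(X,Z)$ for
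\[
 X=\mu_Z+\xi\,(c_\tau V_1+v^\top V,\ V_2,\dots,V_p)^\top.
\]
The shape matrix has trace $p$ and a determinant that does not depend on $v$, and
\[
 \Omega_v=I-e_1e_1^\top+c_\tau^{-2}(e_1-v)(e_1-v)^\top.
\]
So $P_v\in\cP(F)$, and $\|\Omega_v-\Omega_{v'}\|_1\ge c\sqrt s\,\tau$ for $v\ne v'$.

Let $\varrho=\|v-v'\|_2\asymp\tau$ and $u_v=(e_1-v)^\top X$. Under $P_v$ and given $Z=1$, we have $u_v=1/2+c_\tau\xi V_1$ and $u_{v'}=u_v+\xi(v-v')^\top V$. By Lemma~\ref{l:sphere}, the event
\[
 Y\in\cY,\quad 1/M\le\xi\le M,\quad u_v\in[\varrho,2\varrho],\quad u_{v'}-u_v\in[-4\varrho,-3\varrho]
\]
has probability at least $c\varrho$. On it the squared radii $c_\tau^{-2}(u\mp1/2)^2+\sum_{j\ge2}X_j^2$, for $u\in\{u_v,u_{v'}\}$, differ by $O(\varrho)$. The four cluster densities are therefore comparable. By \eqref{eq:D}, the two log-odds have opposite signs and modulus at least $c\varrho$. So by \eqref{eq:exc} the excess risks of any rule under $P_v$ and $P_{v'}$ sum to at least $c\tau^2$.

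Let the reference law $P_0$ have $v=0$ and the same $c_\tau$. Let $P_v'$ be $P_v$ conditioned on
\[
 Y\in\cY,\qquad|V_1|\le p^{1/10},\qquad|v^\top V|\le\tau p^{1/10},
\]
an event of probability at least $1-2/n$. Put $\mathsf J=2V_1v^\top V/c_\tau+(v^\top V/c_\tau)^2$. Then
\[
 \log\frac{dP_v}{dP_0}=\frac p2\log(1+\mathsf J/p)+\log f(Y)-\log f\{Y+\log(1+\mathsf J/p)\}.
\]
Under $P_v'$ we have $|\mathsf J|/p=o(1/\lambda)$. The right side vanishes at $\mathsf J=0$, and its first two derivatives in $\mathsf J$ are bounded. The conditioning event is symmetric in $V_1$, so $\E'(\mathsf J\mid Y)$ and $\E'(\mathsf J^2\mid Y)$ are $O(\tau^2)$, where $\E'$ is expectation under $P'_v$. Thus $\operatorname{KL}(P_v'\|P_0)\le C(\tau^2+1/n)$.

By Fano's inequality, any test among the laws $(P_v')^{\otimes4n}$ has average error at least $1-C(n\tau^2+1)/(s\log p)\ge1/2$. Since $P_v^{\otimes4n}\ge(1-2/n)^{4n}(P'_v)^{\otimes4n}$, the error under the original laws is at least $c$. Together with the two separation bounds and the tail term, this proves (a).

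\emph{The generator term.} Let $f_0$ be the standard logistic density. It satisfies $|f_0'|\le f_0$, $|f_0^{(j)}|\le Cf_0$ for $j\le\beta$, $\E\xi=\pi/2$, and $\Prob(1/3\le\xi\le3)=4/5$. If $\gamma_n\le1/n$, (b) follows from (a) with this law. So assume $h\le p^{-2/3}$, which implies $\lambda h\le1$.

Take $\Sigma=I$ and $\pi_1=2/3$. Let $\mathsf b$ be smooth and supported in $(0,1)$, with $\mathsf b'=1$ on $[1/4,3/4]$. Put $h_1=20h$, $m=\lfloor1/h_1\rfloor$ and $a=c_3(\lambda h)^\beta=c_3(nh)^{-1/2}$. For $\vartheta\in\{\pm1\}^m$ let
\[
 f_\vartheta(y)\propto f_0(y)\exp\Bigl\{a\sum_{j=0}^{m-1}\vartheta_j\mathsf b(y/h_1-j)\Bigr\}.
\]
The $i$th derivative of the exponent is at most $Cc_3\lambda^i$ in modulus for $i\le\beta$. So $|f_\vartheta^{(i)}|\le C(1+c_3\lambda^i)f_\vartheta\le\lambda^if_\vartheta$ for $1\le i\le\beta$, if $c_3$ is small and $\lambda\ge\lambda_0(\beta)$. Also $f_\vartheta/f_0=1+O(a)$, so all these models lie in $\cP$. The reference law uses $f_0$. Changing one sign changes the exponent by $O(a)$ on a set of probability $O(h)$. The divergence between the two sample laws is then $O(na^2h)=O(c_3^2)$, and their total variation distance is at most $1/2$.

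Let $D_0$ be the log-odds under $f_0$, put $t=a/(2ph_1)$, and define the disjoint sets
\[
 E_j=\{x:\ 1/2\le y_1(x)/h_1-j\le3/4,\ |D_0(x)|\le t\}.
\]
On $E_j$, the first equality in \eqref{eq:D} and $|\bar\phi|\le1$ give $1/p\le y_1-y_2\le2/p$. Since $ph\ge1$, both $y_1$ and $y_2$ lie in the linear part of the $j$th bump. Hence the log-odds under $f_\vartheta$ is $D_0+\vartheta_ja(y_1-y_2)/h_1$. It has sign $\vartheta_j$ and modulus at least $t$.

Given $Z=1$ and $Y\in[0,1]$, $D_0$ is a function of $V_1$ with derivative of order one on $[-5,0]$. It is below $-1$ at the left end and above $\log2$ at the right end. By Lemma~\ref{l:sphere}, $E_j$ has probability at least $cht$ given $Z=1$. By \eqref{eq:exc}, Assouad's lemma now gives the lower bound $c\,m\cdot t\cdot ht\asymp t^2\asymp\gamma_n$. \qed

\subsection{Proof of Corollary~\ref{c:gsm}}
Since $n\le p^{\beta/8}$ and $\lambda=p^{3/5}$, we have $h^{-3}\le p^2$. So $\gamma_n\le1/n$ and $ph\ge1$. By Theorems~\ref{t:risk} and~\ref{t:low}(a), it remains to verify the smoothness condition in Assumption~\ref{a:gen}.

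Write $Y=\log\upsilon+\mathsf z$, where $\mathsf z=\log(\chi^2_p/p)$ has density $k(z)\propto\exp\{p(z-e^z)/2\}$. Then $f$ is smooth and positive, and
\[
 f^{(j)}(y+t)=f(y)\,\E\{k^{(j)}(\mathsf z+t)/k(\mathsf z)\mid Y=y\}.
\]
Put $\mathsf S=\sqrt p\,|e^{\mathsf z}-1|$. The chi-square moment generating function gives $\E e^{\mathsf S/4}\le3$. By Markov's inequality, $\cY=\{y:\E(e^{\mathsf S/4}\mid Y=y)\le3n\}$ has probability at least $1-1/n$.

Let $u=1/\log n$, so that $p^{-1/10}\le u\le1/8$. For $|t|\le p^{-3/5}$, differentiating $\log k$ gives
\[
 |\log k(\mathsf z+t)-\log k(\mathsf z)|\le u\mathsf S+1,\qquad
 \frac{|k^{(j)}(\mathsf z+t)|}{k(\mathsf z+t)}\le Cp^{j/2}(1+\mathsf S)^j\le C(\sqrt p/u)^je^{u\mathsf S}.
\]
For $y\in\cY$, Jensen's inequality yields $\E(e^{2u\mathsf S}\mid Y=y)\le(3n)^{8u}\le C$, and hence $\E(e^{-u\mathsf S}\mid Y=y)\ge c$. Therefore $f(y+t)\ge cf(y)$, and for $1\le j\le\beta$,
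\[
 |f^{(j)}(y+t)|\le C(\sqrt p\log n)^jf(y)\le p^{3j/5}f(y+t),
\]
because $\log n\le(\beta/8)\log p$ and $p\ge p_0$. \qed

\end{document}
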